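\documentclass[11pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem{lem}{Lemma}
\newtheorem*{coro}{Corollary}
\newtheorem*{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand\sph{\mathbb{S}^2}
\newcommand\one{\mathbf{1}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cN{\mathcal{N}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title[Almost sure convergence of the Lubotzky--Phillips--Sarnak estimator]{On the almost sure convergence of the Lubotzky--Phillips--Sarnak estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the Lubotzky--Phillips--Sarnak estimator on the sphere, whose worst-case mean squared error is within a factor $4$ of the optimum, is not strongly consistent, even for indicators of open sets. For sets of denominators with a bounded number of distinct prime factors, we determine exactly when it converges almost surely on $L^q$, $q\neq2$; for sets of primes we also settle $q=2$. The average over all rational rotations of denominator at most $N$ converges almost surely on $L(\log L)^{1-c}$ for some $c>0$, but not on $L(\log L)^{1/60}$. Thus the $L^1$ pointwise ergodic theorem fails for these averages, in spite of the spectral gap.
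\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Let $\mu$ be the uniform probability measure on the sphere $\sph$. One asks two things of a random method for computing $\int f\diff\mu$: a small mean squared error, and almost sure convergence. The mean over $n$ independent points has both. Its worst-case mean squared error on the unit ball of $L^2$ is $1/n$, and Pinochet Lobos \cite{PL} proved that no dependence between uniformly distributed points can lower this value. It converges almost surely for $f\in L^1$ if old points are kept, and for $f\in L^2$ if all points are drawn afresh for each $n$ \cite{HR}.

The dependent estimator that \cite{PL} compares with this benchmark is that of Lubotzky, Phillips and Sarnak \cite{LPS}. It applies $p+1$ fixed rotations to one random point, and its worst-case mean squared error is $4p/(p+1)^2$ (see also \cite{PP}). Our question is whether it converges almost surely.

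For odd $n$, let $S_n$ be the set of rotations $v\mapsto\alpha v\alpha^{-1}$, where $\alpha$ is a quaternion of norm $\alpha\bar\alpha=n$, with coprime integer coefficients, congruent to $1$ or to $\mathbf i+\mathbf j+\mathbf k$ modulo $2$. Then
\[
|S_n|=\psi(n):=n\prod_{p\mid n}\Big(1+\frac1p\Big).
\]
Every rotation with rational matrix can be written uniquely as $u\gamma$, where $u$ is one of the $24$ rotations of the cube, $\gamma\in S_n$, and $n$ is the least common denominator of the matrix \cite{Pall}. Put
\[
T_nf(x):=\frac1{\psi(n)}\sum_{\gamma\in S_n}f(\gamma x).
\]
For a prime $p\equiv1\pmod 4$ and a uniform random seed $x$, $T_pf(x)$ is the estimator of \cite{LPS}. If $f$ is continuous, then $T_nf\to\int f\diff\mu$ uniformly.

\begin{thm}\label{A}
Let $\cN$ be a set of odd positive integers with $\sum_{n\in\cN}1/n=\infty$, for instance the primes $p\equiv1\pmod4$. For every $\varepsilon>0$ there is an open set $E\subset\sph$ with $\mu(E)<\varepsilon$ such that, for every $x\in\sph$,
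\[
S_nx\subset E\quad\text{for infinitely many }n\in\cN.
\]
\end{thm}

So, whatever the seed, the estimator of $\mu(E)$ returns $1$ infinitely often. By the two Borel--Cantelli lemmas, the same happens almost surely if an independent seed is drawn for each $n$.

Say that an infinite set $\cN$ of odd positive integers is \emph{good for $L^q$} if, for every $f\in L^q$, $T_nf\to\int f\diff\mu$ almost everywhere as $n\to\infty$ in $\cN$.

\begin{thm}\label{B}
Assume that the elements of $\cN$ have a bounded number of distinct prime factors.
\begin{enumerate}
\item For $1\le q<2$, $\cN$ is good for $L^q$ if and only if $\sum_{n\in\cN,\,n\le N}n=O(N^q)$.
\item For $2<q\le\infty$, $\cN$ is good for $L^q$ if and only if $\sum_{n\in\cN}1/n<\infty$. This also holds for $q=2$ if the elements of $\cN$ have a bounded number of divisors, for instance if they are primes.
\end{enumerate}
\end{thm}

The same proofs give the following, with no bound on the number of prime factors.

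\begin{coro}
The multiplicative semigroup generated by a nonempty set $\mathcal P$ of odd primes is good for $L^q$, $2\le q\le\infty$, if and only if $\sum_{p\in\mathcal P}1/p<\infty$. An arbitrary $\cN$ with exponent of convergence $s<1$ is good for $L^q$ if $q>1+s$, and is not if $1\le q<1+s$.
\end{coro}

It remains to see what happens when old points are kept, as in Kolmogorov's strong law. With $n$ running over odd integers and $p$ over odd primes, set $V(N):=\sum_{n\le N}\psi(n)$ and
\[
A_Nf:=\frac1{V(N)}\sum_{n\le N}\psi(n)T_nf,\qquad
A'_Nf:=\frac{\sum_{p\le N}(p+1)T_pf}{\sum_{p\le N}(p+1)}.
\]
Up to symmetrizing $f$ under the cube group, $A_N$ is the average over all rational rotations of denominator at most $N$. We write $f\in L(\log L)^a$ if $|f|\log^a(e+|f|)$ is integrable. The next theorem is our main result.

\begin{thm}\label{C}
\leavevmode
\begin{enumerate}
\item There is a nonnegative $f\in L(\log L)^{1/60}$ such that $\limsup_N A_Nf=\infty$ almost everywhere.
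\item There is $c>0$ such that $A_Nf\to\int f\diff\mu$ almost everywhere for every $f\in L(\log L)^{1-c}$.
\item For every $f\in L\log L$, $A'_Nf\to\int f\diff\mu$ almost everywhere. If $\Phi\ge0$ is nondecreasing and $\Phi(t)=o(t\log t)$, there is an integrable $f\ge0$ with $\int\Phi(f)\diff\mu<\infty$ and $\limsup_NA'_Nf=\infty$ almost everywhere.
\end{enumerate}
\end{thm}

The critical power of the logarithm for $A_N$ therefore lies strictly between $0$ and $1$.

\begin{rem}
The equidistribution of Hecke points is known in great generality \cite{COU}. Spectral methods give pointwise ergodic theorems for balls in algebraic and arithmetic groups in $L^q$, $q>1$; see the survey \cite{GN}. In $L^1$, counterexamples were found by Tao \cite{Tao} for a free group and by Bowen and Burton \cite{BB} for $\mathrm{PSL}_2(\mathbb R)$. Their actions are built for the purpose and have no spectral gap, and \cite{BB} asks whether a spectral gap restores the $L^1$ theorem. Theorem~\ref{C} answers the analogous question negatively for rational rotations ordered by denominator, in their natural action. It says nothing about $\mathrm{PSL}_2(\mathbb R)$ itself.

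Theorem~\ref{A} is an analogue of Rudin's theorem \cite{Rud} on Riemann sums, and like his it is proved by passing to a common multiple. A failure of almost sure convergence along the primes, for quite different averages, appears in \cite[\S10]{Kow}. The condition in Theorem~\ref{B}(1), and the truncation that we use for it, come from the theory of complete convergence for independent variables \cite{AK}.

We have not determined the critical power for $A_N$, nor a criterion that covers every set $\cN$. A proposition below shows that the condition $\sum1/n<\infty$ is not sufficient in general.
\end{rem}

\section{Proofs}

Denominators and primes are odd throughout, and $c,C$ denote positive constants that may change from line to line. We write $Jf:=f-\int f\diff\mu$ and $U_n:=\psi(n)T_n$, and $\tau(n)$ is the number of divisors of $n$. For a finite set $\cA$ of denominators, $S_\cA:=\bigcup_{n\in\cA}S_n$ and $\psi(\cA):=\sum_{n\in\cA}\psi(n)=|S_\cA|$. We have $V(N)\le\sum_{d\le N}d\lfloor N/d\rfloor\le N^2$ and $V(N)\sim cN^2$.

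The sets $S_n$ are disjoint and stable under inversion. Multiplicativity of the norm and unique factorization of integral quaternions (see \cite[Chapter 5]{CS} and \cite{Lub}) give the following classical facts.
\begin{itemize}
\item[(H1)] $S_mS_n\subset\bigcup_{d^2\mid mn}S_{mn/d^2}$.
\item[(H2)] If $m$ and $n$ are coprime, multiplication $S_m\times S_n\to S_{mn}$ is a bijection. Hence $T_{mn}=T_mT_n$.
\item[(H3)] If $\lambda\in S_m$ and $p\mid m$, then $\gamma\lambda\in S_{m/p}$ for one $\gamma\in S_p$, and $\gamma\lambda\in S_{mp}$ for the $p$ others. Hence
\[
\sum_{j\ge0}U_{p^j}z^j=(1-z^2)(1-U_pz+pz^2)^{-1}.
\]
\end{itemize}
The convergence statements also use the Ramanujan bound
\begin{equation}\label{ram}
\|U_pJ\|_{L^2\to L^2}\le2\sqrt p.
\end{equation}
It is proved in \cite{LPS} for $p\equiv1\pmod4$. For every odd $p$, $U_p$ is the Hecke operator at $p$ for Hamilton's quaternions, and \eqref{ram} follows from Deligne's theorem and the Jacquet--Langlands correspondence; see \cite{Lub}.

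We begin with the tool behind all our counterexamples. The random choice in it is in the spirit of \cite{Ste} and \cite{AW}.

\begin{lem}\label{cover}
If $0<u\le\psi(\cA)$, there is a Borel set $B$ with $\mu(B)\le3u/\psi(\cA)$ and $\mu(S_\cA B)\ge1-6e^{-u}$.
\end{lem}

\begin{proof}
Two distinct rotations agree at only two points. So we can cut $\sph$ into finitely many Borel pieces, small enough that the points $\gamma x$, $\gamma\in S_\cA$, lie in distinct pieces for all $x$ outside a set of measure at most $e^{-u}$. Put each piece in $B$ independently with probability $\delta=u/\psi(\cA)$. Then $\EE\mu(B)=\delta$. A point $x$ lies in $S_\cA B$ exactly when $S_\cA x$ meets $B$, so
\[
\EE\mu(\sph\setminus S_\cA B)\le e^{-u}+(1-\delta)^{\psi(\cA)}\le2e^{-u}.
\]
By Markov's inequality, each of the two conclusions fails with probability at most $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{A}]
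Assume $\varepsilon<1$. For $j\ge1$, choose a finite set $\cN_j\subset\cN\cap(j,\infty)$ with $L_j:=\sum_{n\in\cN_j}1/n\ge2^{j+3}j/\varepsilon$. Put
\[
M:=\prod_{n\in\cN_j}n^2,\qquad\cA:=\{M/n:n\in\cN_j\},\qquad\cE:=\{M/d^2:d^2\mid M\}.
\]
Since $M/n$ and $M$ have the same prime factors, $\psi(\cA)=L_j\psi(M)$. Since $\psi(M/d^2)\le\psi(M)/d^2$, we have $\psi(\cE)\le2\psi(M)$.

Take $B$ from Lemma~\ref{cover} with $u=j$, and set $E_j:=S_\cE B$ and $F_j:=S_\cA B$. Then $\mu(E_j)\le6j/L_j$, so $\sum_j\mu(E_j)<\varepsilon$. If $x\in F_j$, then $x\in S_{M/n}B$ for some $n\in\cN_j$, and $S_nx\subset E_j$ by (H1). By the Borel--Cantelli lemma, every $x$ outside a null set $X_0$ lies in $F_j$ for all large $j$. Take for $E$ an open set of measure less than $\varepsilon$ that contains $\bigcup_jE_j$ and the null set $\bigcup_nS_nX_0$.
\end{proof}

For unbounded functions we use the same argument in the following form.

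\begin{lem}\label{div}
Let $(M_t)$ be a sequence of averages over finite sets of rotations. Let $\Phi$ be nondecreasing, with $\Phi(0)=0$ and $\Phi(y)\ge y$ for $y\ge1$. Suppose that for every $K\ge1$ there are $h\ge1$ and nonempty finite sets $\cA,\cE$ such that $\psi(\cA)\ge K\Phi(Kh)\psi(\cE)$ and, for every Borel set $B$,
\[
\sup_tM_t\one_{S_\cE B}\ge1/h\quad\text{on }S_\cA B.
\]
Then there is $f\ge0$ with $\int\Phi(f)\diff\mu<\infty$ and $\limsup_tM_tf=\infty$ almost everywhere.
\end{lem}

\begin{proof}
Let $h_j,\cA_j,\cE_j$ correspond to $K=2^j$. Take $B_j$ from Lemma~\ref{cover} with $u=j$, and put $E_j:=S_{\cE_j}B_j$. Then $\Phi(2^jh_j)\mu(E_j)\le3j2^{-j}$. In particular, almost every point lies in finitely many $E_j$, and $f:=\sup_j2^jh_j\one_{E_j}$ satisfies $\int\Phi(f)\diff\mu<\infty$. Almost every $x$ lies in $S_{\cA_j}B_j$ for all large $j$, and then $\sup_tM_tf(x)\ge2^j$ for all large $j$. As $f$ is integrable, each $M_tf$ is finite almost everywhere, so the upper limit is infinite.
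\end{proof}

We next show that, in $L^r$ with $r<2$, the estimator converges at the rate of independent sampling. The Chebyshev polynomials below were used on regular graphs in \cite{BL}.

\begin{lem}\label{norms}
For every $n$, $\|T_nJ\|_{L^2\to L^2}\le\tau(n)/\sqrt n$. If $n$ has at most $k$ distinct prime factors, $1<r<2$ and $1/r+1/r'=1$, then
\[
\|T_nJ\|_{L^r\to L^r}=\|T_nJ\|_{L^{r'}\to L^{r'}}\le C(k,r)\,n^{-1/r'}.
\]
\end{lem}

\begin{proof}
Define $W_{p^j}$ by $\sum_jW_{p^j}z^j=(1-pz^2)(1-U_pz+pz^2)^{-1}$, and define $W_m$ by multiplicativity. For $j\ge1$, $W_{p^j}$ is the polynomial in $U_p$ that sends $2\sqrt p\cos\theta$ to $2p^{j/2}\cos j\theta$. As $U_p$ is self-adjoint, \eqref{ram} gives $\|W_{p^j}J\|_{L^2\to L^2}\le2p^{j/2}$. Comparing with (H3), and writing $\varphi$ for Euler's function, we get
\[
W_{p^j}=U_{p^j}-(p-1)\sum_{1\le i\le j/2}U_{p^{j-2i}},\qquad U_n=\sum_{d^2\mid n}\varphi(d)\,W_{n/d^2}.
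\]
The second identity gives $\|U_{p^j}J\|_{L^2\to L^2}\le(j+1)p^{j/2}$, and hence the first claim.

The first identity gives $\|W_{p^j}\|_{L^1\to L^1}\le\frac43p^j\big(1+\frac1{p+1}\big)\le2p^j$. So, for $m\mid n$, the operator $W_mJ$ has norm at most $2^{k+1}m$ on $L^1$ and at most $2^k\sqrt m$ on $L^2$. By the Riesz--Thorin theorem its norm on $L^r$ is at most $2^{k+1}m^{1/r}$. Therefore
\[
\|U_nJ\|_{L^r\to L^r}\le2^{k+1}n^{1/r}\sum_{d^2\mid n}d^{1-2/r}\le2^{k+1}(1-3^{1-2/r})^{-k}\,n^{1/r}.
\]
Divide by $\psi(n)\ge n$. The norms on $L^r$ and $L^{r'}$ are equal because $T_nJ$ is self-adjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
In (2), necessity follows from Theorem~\ref{A}. For sufficiency we may assume $q<\infty$, and then Lemma~\ref{norms} gives $\sum_{n\in\cN}\|T_nJf\|_q^q\le C\|f\|_q^q\sum_{n\in\cN}1/n<\infty$.

For (1), put $G(N):=\sum_{n\in\cN,\,n\le N}n$, and note that $\psi(n)\le Cn$ on $\cN$. Suppose that $G(N)\le CN^q$. Let $f\in L^q$ and $f_n:=f\one_{\{|f|\le n\}}$. First,
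\[
\sum_{n\in\cN}\mu(T_nf\ne T_nf_n)\le\sum_{n\in\cN}\psi(n)\mu(|f|>n)\le C\int G(|f|)\diff\mu<\infty.
\]
Next, fix $r\in(q,2)$. Dyadic summation gives $\sum_{n\in\cN,\,n\ge y}n^{1-r}\le Cy^{q-r}$ for $y>0$. So, by Lemma~\ref{norms},
\[
\sum_{n\in\cN}\|T_nJf_n\|_r^r\le C\int|f|^r\sum_{n\in\cN,\,n\ge|f|}n^{1-r}\diff\mu\le C\|f\|_q^q.
\]
Since $\int f_n\diff\mu\to\int f\diff\mu$, the set $\cN$ is good for $L^q$.

Conversely, take $\cA=\cN\cap[1,N]$, $\cE=\{1\}$ and $h=\max_{n\in\cA}\psi(n)$. On $S_nB$ we have $T_n\one_B\ge1/\psi(n)$. Also $\psi(\cA)\ge G(N)$ and $h\le CN$. If $G(N)/N^q$ is unbounded, Lemma~\ref{div} applies with $\Phi(y)=y^q$.
\end{proof}

The following example shows that part (2) needs a hypothesis on the prime factors.

\begin{prop}
There is a set $\cN$ with $\sum_{n\in\cN}1/n<\infty$ that is not good for $L^\infty$.
\end{prop}

\begin{proof}
For $j\ge3$, put $D=8^j$ and choose a squarefree $m$ with $m/\psi(m)\le1/(jD)$. Choose a finite set $\cN_j$ of integers $mp$, with $p>\max(m,2^j)$ prime, such that $2^{-j}\le\sum_{n\in\cN_j}1/n\le2^{1-j}$. Define $M,\cA,B$ as in the proof of Theorem~\ref{A}, but take $\cE:=\{M/d^2:d^2\mid M,\ d>D\}$. Then $\psi(\cE)\le\psi(M)/D$, so $E_j:=S_\cE B$ has measure at most $3j4^{-j}$.

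Let $n\in\cN_j$ and $\lambda\in S_{M/n}$. By (H2) and (H3), each $\gamma\in S_n$ has $\gamma\lambda\in S_{M/d^2}$ for some $d\mid n$, and each $d$ occurs for exactly $n/d$ elements $\gamma$. So $T_n\one_{E_j}\ge1-Dn/\psi(n)\ge1-1/j$ on $S_{M/n}B$. With $\cN=\bigcup_j\cN_j$ and $E=\bigcup_jE_j$, we get $\mu(E)<1/2$ and $\limsup_{n\in\cN}T_n\one_E=1$ almost everywhere.
\end{proof}

\begin{proof}[Proof of the corollary]
Over the semigroup, $\sum\tau(n)^2/n=\prod_{p\in\mathcal P}(1+4/p+O(p^{-2}))$. So the first assertion follows from Lemma~\ref{norms} and Theorem~\ref{A}.

For $1+s<q\le2$, interpolation gives $\|T_nJ\|_{L^q\to L^q}^q\le4(\tau(n)^2/n)^{q-1}$. This is summable over $\cN$, since $\tau(n)=n^{o(1)}$. If $q<q_1<1+s$, then $G(N)/N^{q_1}$ is unbounded. The last paragraph of the proof of Theorem~\ref{B} then applies, with $h\le N(1+\log N)$.
\end{proof}

We turn to the counterexamples in Theorem~\ref{C}. Consider a finite family of disjoint finite sets $Q$ of primes, called \emph{cells}, and integers $1\le r_Q\le|Q|$. For a set $I$ of cells, let $\cE_I$ be the set of squarefree integers that have $r_Q$ prime factors in each cell $Q\in I$, $r_Q-1$ prime factors in each other cell, and no further prime factor. The sets $\cE_I$ are disjoint. Write $\cE:=\cE_\emptyset$.

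\begin{lem}\label{layers}
We have
\[
\frac{\psi(\cE_I)}{\psi(\cE)}\ge\prod_{Q\in I}\frac{(|Q|-r_Q+1)\min Q}{r_Q}.
\]
Moreover, if $x\in S_{\cE_I}B$, then $S_nx$ meets $S_\cE B$ for at least $\prod_{Q\in I}r_Q$ integers $n$, each of which is a product of one prime from each $Q\in I$.
\end{lem}

\begin{proof}
Let $e_r(Q)$ be the $r$-th elementary symmetric function of the numbers $p+1$, $p\in Q$. The ratio equals $\prod_{Q\in I}e_{r_Q}(Q)/e_{r_Q-1}(Q)$. Counting subsets with a marked element gives $re_r(Q)\ge(|Q|-r+1)(\min Q)\,e_{r-1}(Q)$, and the inequality follows.

Let $x=\gamma b$ with $b\in B$, $\gamma\in S_m$ and $m\in\cE_I$. The integer $m$ has $\prod_{Q\in I}r_Q$ divisors $n$ of the stated form, and $m/n\in\cE$ for each of them. By (H2), $\gamma=\gamma'\gamma''$ with $\gamma'\in S_n$ and $\gamma''\in S_{m/n}$. Then $\gamma'^{-1}x=\gamma''b$ lies in both $S_nx$ and $S_\cE B$.
\end{proof}

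The numbers $r_Q$ allow us to choose the level that an average reaches. We shall make this level the same for many different $N$.

\begin{proof}[Proof of Theorem~\ref{C}(1)]
Put $\eta=1/200$ and $h_j=\exp(2^j)$. A \emph{cell of class $j$} is the set $Q$ of primes in an interval $(y_Q/(1+\eta),y_Q]$, where $y_Q$ is an integer power of $1+\eta$ and
\[
h_j^{1/2+\eta}\le y_Q\le h_j^{1-\eta}.
\]
All these cells are disjoint. For a cell of class $j$, set
\[
r_Q:=\lceil y_Q^2/h_j\rceil,\qquad w_Q:=\frac{(|Q|-r_Q+1)\min Q}{r_Qh_j}.
\]
As $j\to\infty$, uniformly over the class, $r_Q\sim y_Q^2/h_j$, and $r_Q=o(|Q|)$ by the prime number theorem. Hence
\[
(1-o(1))(1+\eta)^{-2}\sum_{p\in Q}\frac1p\le w_Q\le\frac{|Q|}{y_Q}=o(1).
\]
By Mertens' theorem, the sum of $w_Q$ over class $j$ has lower limit at least $(1+\eta)^{-2}\log(199/101)>0.67$. So there is $i_0$ such that, in each class $j\ge3i_0$, we have $r_Q\le|Q|$ for all $Q$, and
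\begin{equation}\label{sym}
\sum_Qw_Q\ge\frac23,\qquad\sum_{\{Q,Q'\},\ Q\ne Q'}w_Qw_{Q'}\ge\frac29.
\end{equation}

Fix a large $m$, and use the cells of classes $3i_0,\dots,3m+2$. Call a set $I$ of cells \emph{admissible} if, for each $i\in[i_0,m]$, its cells of classes $3i$, $3i+1$ and $3i+2$ consist of exactly
\begin{itemize}
\item one cell of class $3i+2$, or
\item two cells of class $3i+1$, or
\item one cell of class $3i+1$ and two cells of class $3i$.
\end{itemize}
Let $j(Q)$ be the class of $Q$. Since $h_{3i+2}=h_{3i+1}^2=h_{3i+1}h_{3i}^2$, every admissible $I$ satisfies
\[
\prod_{Q\in I}h_{j(Q)}=h:=\prod_{i=i_0}^mh_{3i+2}\le\exp(5\cdot8^m).
\]
Let $\cA$ be the union of the $\cE_I$ over admissible $I$. If $x\in S_{\cE_I}B$ and $N=\prod_{Q\in I}\max Q$, then Lemma~\ref{layers} and $V(N)\le N^2$ give
\[
A_N\one_{S_\cE B}(x)\ge\prod_{Q\in I}\frac{r_Q}{y_Q^2}\ge\frac1h.
\]
By the same lemma and \eqref{sym},
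\[
\frac{\psi(\cA)}{\psi(\cE)}\ge h\sum_{I\text{ admissible}}\ \prod_{Q\in I}w_Q\ge h\Big(\frac23+\frac29+\frac23\cdot\frac29\Big)^{m-i_0+1}=h\Big(\frac{28}{27}\Big)^{m-i_0+1}.
\]
Let $\Phi(y)=y\log^{1/60}(e+y)$. For fixed $K$ we have $K\Phi(Kh)=O(h\,8^{m/60})$, and $8^{1/60}<1.036<28/27$. So the hypothesis of Lemma~\ref{div} holds when $m$ is large.
\end{proof}

\begin{proof}[Proof of the divergence statement in Theorem~\ref{C}(3)]
Replacing $\Phi(y)$ by $\Phi(y)-\Phi(0)+y$, we may assume that $\Phi$ is as in Lemma~\ref{div}. Fix a large $m$. For $2m/3\le j\le m-2$, let $Q_j$ be the set of primes in $(2^{j-1},2^j]$, and put $r_{Q_j}=\lceil2^{j-m}|Q_j|\rceil$. Since $|Q_j|\asymp2^j/j$, we have
\[
1\le2^{j-m}|Q_j|\le|Q_j|/4,\qquad\sum_{p\le2^j}(p+1)\le C2^j|Q_j|.
\]
By Lemma~\ref{layers}, $\psi(\cE_{\{Q_j\}})\ge\frac3{16}2^m\psi(\cE)$, and $A'_{2^j}\one_{S_\cE B}\ge1/h$ on $S_{\cE_{\{Q_j\}}}B$, where $h=C2^m$. For $\cA=\bigcup_j\cE_{\{Q_j\}}$ we obtain $\psi(\cA)/\psi(\cE)\ge c\,h\log h$. Given $K$, this exceeds $K\Phi(Kh)$ when $m$ is large, so Lemma~\ref{div} applies.
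\end{proof}

Part (2) rests on the following maximal inequality. Markov's inequality alone would give $\ell$ in place of $\ell^{1-c}$.

\begin{lem}\label{max}
There are $c\in(0,1)$ and $C$ such that, for all large integers $\ell$, all $f\ge0$ and all $\lambda>0$,
\[
\mu\Big(\sup_{N\le e^\ell}A_Nf>\lambda\Big)\le C\ell^{1-c}\,\frac{\|f\|_1}{\lambda}.
\]
\end{lem}

\begin{proof}
By homogeneity it suffices to treat one absolute value of $\lambda$, and we may then assume $\|f\|_1\le1$. We shall apply the prime factors of $n$ from the largest to the smallest. Most of the mass of $f$ will end up either nearly constant or carried by a very small set.

\emph{Step 1: a random denominator.} Put $L=\lfloor\log_{16}\ell\rfloor$ and $v_i=4^{-i}\ell$ for $0\le i\le L$, so that $v_i\ge\sqrt\ell$. For $i<L$, block $i$ consists of the primes in $(e^{v_{i+1}},e^{v_i}]$. Block $L$ consists of the primes up to $e^{v_L}$.

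Let $n_0,\dots,n_L$ be independent, with $\PP(n_i=m)=\psi(m)/(Z_im^2)$ for the integers $m\ge1$ whose prime factors all lie in block $i$; here $Z_i$ normalizes. Put $n=\prod_in_i$ and $Z=\prod_iZ_i$. Let $a_i$ be $\log n_i$ rounded down to a multiple of $1/\ell$. Write $a=(a_0,\dots,a_L)$ and $|a|=\sum_ia_i$, so that $|a|\le\log n\le|a|+1$.

Mertens' theorems give $Z_i\le C$ for $i<L$, $Z_L\le Cv_L$ and $Z\le C\ell$. They also give
\begin{equation}\label{mert}
\EE a_i\le Cv_i,\qquad\PP(a_i\ge0.7v_i)\ge c,\qquad\PP(a_i\le v_i/16)\ge c.
\end{equation}
The first bound comes from $\sum_{p\le e^{v}}(\log p)/p\le Cv$. For the second, it is enough that $n_i$ have a prime factor in $(e^{3v_i/4},e^{v_i}]$. For the third, use $\PP(n_i=1)=1/Z_i$ if $i<L$, and $\sum_{m\le e^{v_L/16}}1/m\ge cv_L$ if $i=L$.

Let $R_{i,a_i}$ be the conditional expectation of the operator $T_{n_i}$ given $a_i$. It is a convex combination of rotation operators, and by Lemma~\ref{norms}
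\begin{equation}\label{Rnorm}
\|R_{i,a_i}J\|_{L^2\to L^2}\le Ce^{-0.4a_i}.
\end{equation}
By independence and (H2), $R_a:=R_{L,a_L}\cdots R_{0,a_0}$ is the conditional expectation of $T_n$ given $a$.

\emph{Step 2: a decomposition.} For each possible value of $a$ and each $\sigma\in\{-,+\}^{L+1}$, put $g_0=f$, and for $0\le i\le L$ put
\[
g_i'=\begin{cases}g_i\one_{\{g_i\le e^{v_i/2}\}}&\text{if }\sigma_i=-,\\ g_i\one_{\{g_i>e^{v_i/2}\}}&\text{if }\sigma_i=+,\end{cases}
\qquad g_{i+1}=R_{i,a_i}g_i'.
\]
Let $f_{a,\sigma}:=g_{L+1}$. Then $\sum_\sigma f_{a,\sigma}=R_af$. Call the pair $(a,\sigma)$
\begin{itemize}
\item \emph{flat} if, for some $i$, $\sigma_i=-$ and $a_i\ge0.7v_i$;
\item \emph{thin} if, for some $i$, $\sigma_i=+$ and $a_i+\dots+a_L\le v_i/8$;
\item \emph{bad} if it is neither flat nor thin.
\end{itemize}

Fix $a$, and let $D_a$ be the sum of the flat $f_{a,\sigma}$. Group its terms according to the first index $i$ that makes them flat, and to $\sigma_0,\dots,\sigma_i$. Each group sums to $R_{L,a_L}\cdots R_{i,a_i}g_i'$, where $\|g_i'\|_2^2\le e^{v_i/2}\|f\|_1$. There are at most $2^{L+1}$ groups, and $\int D_a\diff\mu\le1$. So \eqref{Rnorm} gives
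\[
\mu(D_a>2)\le\|JD_a\|_2^2\le C4^Le^{-0.06\sqrt\ell}\|f\|_1.
\]
Suppose now that $(a,\sigma)$ is thin at the index $i$. Then $\mu(g_i'\ne0)\le e^{-v_i/2}\|f\|_1$, and $f_{a,\sigma}$ is at most an average of functions $T_mg_i'$ with $m\le e^{v_i/8+1}$. Hence
\[
\mu(f_{a,\sigma}\ne0)\le V(e^{v_i/8+1})\,e^{-v_i/2}\|f\|_1\le Ce^{-\sqrt\ell/4}\|f\|_1.
\]
There are only $\exp(O(\log^2\ell))$ pairs $(a,\sigma)$ with $|a|\le\ell$. So there is a set $X_0$, with $\mu(X_0)\le C\|f\|_1$, outside which $D_a\le2$ and every thin $f_{a,\sigma}$ vanishes, for all $a$ with $|a|\le\ell$.

\emph{Step 3: the bad pairs carry little mass.} We claim that
\begin{equation}\label{bad}
\sum_{(a,\sigma)\text{ bad}}\PP(a)\|f_{a,\sigma}\|_1\le\ell^{-c}\|f\|_1.
\end{equation}
The numbers $\PP(a)\|f_{a,\sigma}\|_1/\|f\|_1$ form a probability law on pairs. Note that $g_i'$ depends only on $a_0,\dots,a_{i-1}$ and $\sigma_0,\dots,\sigma_i$, and that the sum of $\|f_{a,\sigma}\|_1$ over $\sigma_{i+1},\dots,\sigma_L$ is $\|g_i'\|_1$. So, under this law and conditionally on $a_0,\dots,a_{i-1},\sigma_0,\dots,\sigma_i$, the variables $a_i,\dots,a_L$ are independent and have their original laws.

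We run successive trials, the first of which starts at index $0$. A trial starting at $i$ works as follows.
\begin{itemize}
\item If $\sigma_i=-$, it reads $a_i$, and fails if $a_i<0.7v_i$.
\item If $\sigma_i=+$, it reads $a_i,a_{i+1},\dots,a_L$ in order, and stops with a failure at the first $t\ge0$ such that $a_{i+t}>2^{-t}v_i/16=2^tv_{i+t}/16$.
\end{itemize}
After a failure, the next trial starts at the first unread index, if there is one. A trial that does not fail shows that the pair is flat or thin.

Let $\pi_t$ be the conditional probability, given the data above, that a trial fails after reading exactly $t+1$ variables. By \eqref{mert} and Markov's inequality, $\pi_t\le C2^{-t}$. Also $\sum_t\pi_t\le1-c'$ for an absolute $c'>0$. Indeed, a trial of the first kind succeeds with probability at least $c$, and one of the second kind with probability at least $\prod_{t\ge0}\max(c,1-C2^{-t})>0$. Hence there is an absolute $b\in(1,2)$ such that
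\[
\sum_t\pi_tb^{t+1}\le1-c'+C\sum_t2^{-t}(b^{t+1}-1)\le1.
\]
By downward induction on $i$, if a trial starts at $i$, the conditional probability that it and all later trials fail is at most $b^{-(L+1-i)}$. Taking $i=0$ gives \eqref{bad}.

\emph{Step 4: conclusion.} For $N=e^j$, $0\le j\le\ell$, we have
\[
A_Nf=\frac Z{V(N)}\EE\big[n^2\one_{\{n\le N\}}T_nf\big]\le\sum_a\theta_j(a)\PP(a)R_af,\qquad
\theta_j(a):=\frac{Ze^{2|a|+2}}{V(e^j)}\one_{\{|a|\le j\}}.
\]
These weights satisfy
\[
\sum_a\theta_j(a)\PP(a)\le\frac{e^2V(e^{j+1})}{V(e^j)}\le C_0,\qquad\theta_j(a)\le CZ\le C\ell,
\]
with $C_0$ absolute. So, outside $X_0$,
\[
\max_{j\le\ell}A_{e^j}f\le2C_0+C\ell\sum_{(a,\sigma)\text{ bad}}\PP(a)f_{a,\sigma}.
\]
By \eqref{bad} and Markov's inequality, this maximum exceeds $2C_0+1$ on a set of measure at most $C\ell^{1-c}\|f\|_1$. Finally, $A_Nf\le CA_{e^j}f$ for $e^{j-1}<N\le e^j$.
\end{proof}

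\begin{proof}[Proof of the convergence statements in Theorem~\ref{C}]
Let $M_N$ be $A_N$ or $A_N'$, and assume $f\ge0$. The sets of rotations that define $M_N$ increase with $N$, and their cardinality is multiplied by $\rho^2+o(1)$ when $N$ is multiplied by $\rho$. So it is enough to prove convergence along $N=\rho^j$ for each $\rho>1$.

By Lemma~\ref{norms}, $\|M_NJ\|_{L^2\to L^2}\le CN^{-1/3}$. Let $t_N\to\infty$ with $t_N\le N^{1/6}$. Then $\|M_NJ(f\one_{\{f\le t_N\}})\|_2\le CN^{-1/6}$, which is summable along $N=\rho^j$. It remains to choose $t_N$ so that $M_N(f\one_{\{f>t_N\}})\to0$ almost everywhere along this sequence.

For $A_N'$, take $t_N=N^{1/6}$. If $f\in L\log L$, then $\sum_j\|f\one_{\{f>\rho^{j/6}\}}\|_1<\infty$, which suffices.

For $A_N$, take $t_N=e^{\ell/12}$, where $\ell$ is the power of $2$ with $e^{\ell/2}<N\le e^\ell$. Let $c$ be as in Lemma~\ref{max}. For every $\lambda>0$, summing over large powers of $2$, we get
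\[
\sum_\ell\mu\Big(\sup_{N\le e^\ell}A_N\big(f\one_{\{f>e^{\ell/12}\}}\big)>\lambda\Big)\le\frac C\lambda\sum_\ell\ell^{1-c}\int_{\{f>e^{\ell/12}\}}f\diff\mu\le\frac C\lambda\int f\log^{1-c}(e+f)\diff\mu.
\]
If $f\in L(\log L)^{1-c}$, this is finite, and the Borel--Cantelli lemma concludes.
\end{proof}

\end{document}
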